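# The Sample Complexity of Privately Learning Half-spaces Is $\tilde\Theta(d\cdot\log^*|\mathcal X|)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that half-spaces over a finite grid $\mathcal X^d$ can be PAC learned under $(\epsilon,\delta)$-differential privacy from $\tilde O(d\log^*|\mathcal X|/(\alpha\epsilon))$ examples, where $\alpha$ is the error. This matches the lower bound of Dharangutte and Sanyal (2026) up to logarithmic factors, and improves the bound $\tilde O(d^{2.5}\log^*|\mathcal X|/(\alpha\epsilon))$ of Karni and Tsfadia (2026). Our learner repeatedly splits the problem into two problems whose dimensions almost add up to the original one. It is improper and is not computationally efficient.

**Keywords:** Differential Privacy, PAC Learning, Sample Complexity, Half-spaces, Leverage Scores

## 1. Introduction

Private learning (Kasiviswanathan et al., 2011) asks for an accurate classifier whose distribution depends little on any single training example. For half-spaces over $\mathcal X^d$, two costs are unavoidable. There are $d$ parameters to learn, and privately learning even one threshold takes about $\log^*|\mathcal X|$ examples.

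Huang, Chen and Tsai (2024) proposed that a half-space costs no more than $d$ thresholds, and announced the bound $\tilde O(d\log^*|\mathcal X|)$. Nissim, Tsfadia and Yan (2025, Appendix C) showed that their algorithm is not differentially private, and the question remained open. We establish the bound by a different argument.

**Main result: (informal)** Half-spaces over $\mathcal X^d$ have an $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity
$$\frac{d\log^*|\mathcal X|}{\alpha\epsilon}\cdot\operatorname{polylog}\Big(\frac{d\log^*|\mathcal X|}{\alpha\beta\epsilon\delta}\Big).$$

Fixing one coordinate at a time exposes each example to $d$ private computations. We avoid this in two ways. First, we compute a very coarse enclosing ellipsoid by a sequence of threshold problems, of which each example affects only polylogarithmically many. Second, we use such ellipsoids to divide the examples and the dimensions between two subproblems. The recursion has logarithmic depth, and each example follows a single branch.

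### 1.1. Related Work

#### 1.1.1. Privately Learning Thresholds

Beimel et al. (2013) learned thresholds from $2^{O(\log^*|\mathcal X|)}$ examples, and Cohen et al. (2023) reached $\tilde O(\log^*|\mathcal X|)$. The lower bound $\Omega(\log^*|\mathcal X|)$ is due to Bun et al. (2015) for proper learners and to Alon et al. (2019) in general.

#### 1.1.2. Privately Learning Half-spaces

The upper bounds below suppress logarithmic factors and the accuracy and privacy parameters.

| Work | Sample complexity |
|---|---|
| Beimel et al. (2019) | $d^{4.5}\,2^{O(\log^*\lvert\mathcal X\rvert)}$ |
| Kaplan et al. (2020) | $d^{2.5}\,2^{O(\log^*\lvert\mathcal X\rvert)}$ |
| Nissim et al. (2025) | $d^{5.5}\log^*\lvert\mathcal X\rvert$ |
| Karni and Tsfadia (2026) | $\min\{d^{2.5}\log^*\lvert\mathcal X\rvert,\ d^{2.5}+d^{1.5}2^{\log^*\lvert\mathcal X\rvert}\}$ |
| This paper (improper) | $d\log^*\lvert\mathcal X\rvert$ |

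Dharangutte and Sanyal (2026) proved that even improper learners need $\Omega(d\log^*|\mathcal X|/(\alpha\epsilon))$ examples, for small $\alpha,\beta,\epsilon$ and polynomially small $\delta$. They list the remaining gap as open.

### 1.2. Other Related Works

Moran and Yan (2026) give a bound nearly linear in the Littlestone dimension, which for half-spaces is about $d^2\log|\mathcal X|$. Stemmer and Tsfadia (2026) show that log-star bounds fail for general classes.

We borrow the following ideas.

- Hidden relabeling is due to Beimel et al. (2021) and Alon et al. (2020). Karni and Tsfadia also use it to restore realizability.
- Applying an interior point algorithm to statistics of blocks follows Nissim et al. (2025). Applying it to slices follows Cohen et al. (2023).
- Capping leverage scores by reweighting appears in M. Cohen et al. (2015). Brown et al. (2023) use leverage filtering for privacy, and Alabi et al. (2023) release Gaussian samples.
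- Our privacy accounting is a form of target charging (Cohen and Lyu, 2023).
- Kothari et al. (2022) obtain stability from strongly convex objectives.
- Hopkins et al. (2020) trade dimensions against fractions of the data in active learning.

### 1.3. Organization

Section 2 fixes conventions and tools. Section 3 treats ellipsoids, then half-spaces with a moderate margin, and finally arbitrary half-spaces. Section 4 concludes.

## 2. Preliminaries

Let $\mathcal X=\{-X,\dots,X\}$ and $\ell=\log^*|\mathcal X|$. We write $\|a\|_M^2=a^\top Ma$ and $t_+=\max(t,0)$. Datasets are multisets. For a sufficiently large constant $C$, put
$$\lambda=\Big\lceil C\log\frac{2d\ell}{\alpha\beta\epsilon\delta}\Big\rceil,\qquad \eta=\lambda^{-6},\qquad P=2^\lambda,\qquad B=2^{\lambda^2},\qquad \Gamma=B^{20\lambda^2+3}.$$
These values stay fixed when we pass to a lower dimension. All datasets have size at most $P$. All input vectors to subroutines have norm at most $\exp(2^{\lambda^5}|\mathcal X|)$.

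A quantity is *negligible* if it is at most $P^{O(1)}/B$, which is less than $\beta$ and $\delta$. We make $P^{O(1)}$ subroutine calls. **All claims about randomized steps are understood to hold except with negligible probability.**

### 2.1. Private Learning

**Definition 1 (Dwork et al., 2006)** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\epsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all $S,S'$ differing in one example.*

An $(\alpha,\beta)$-PAC learner receives i.i.d. examples labeled by a half-space. With probability at least $1-\beta$ it returns a classifier of error at most $\alpha$. Privacy is required on all inputs.

We call a subroutine *$\epsilon_0$-private* if it is differentially private with parameter $\epsilon_0$ and negligible slack on pairs $S,\ S+x$. A bar marks quantities computed from $S+x$.

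Some steps attach hidden tags to the examples. Such a step is *jointly* private (Kearns et al., 2014) if the tags of $S$ are private with respect to $x$, whatever the earlier tags of $x$. Jointly private and private steps compose as usual, by conditioning on the public outputs and the tags of $S$.

We use composition, group privacy, and the Laplace and Gaussian mechanisms (Dwork and Roth, 2014). In particular, shifting a Gaussian by $t\le1/\lambda$ standard deviations is $O(t\lambda)$-private. Subsampling at rate $\nu$ turns $\epsilon_0$ into at most $\nu e^{\epsilon_0}$. We also use two concentration results.

- **Uniform convergence.** A random sample of size $O(d\lambda^2/\eta^2)$ estimates, within $\eta$, the mass of every set defined by $O(1)$ linear inequalities.
- **Matrix Chernoff** (Tropp, 2012). Let $0\preceq X_i\preceq\Sigma/k$ be independent, where $\Sigma=M+\sum\mathbb EX_i$ and $M\succ0$. For $t\le1$, the matrix $M+\sum X_i$ lies between $(1\pm t)\Sigma$ except with probability $2de^{-t^2k/3}$.

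The next lemma is the relabeling argument of Beimel et al. (2021).

**Lemma 2 (Tagging)** *Suppose each parameter $\vartheta$ defines a map from examples to $A$ tags, and at most $e^E$ tag vectors arise on $S$. Let the score $f(S,\vartheta)$ have sensitivity 1. Draw a tag vector with probability proportional to $\exp(\sup f)$, where the supremum is over the parameters inducing it. This is jointly $(\log A+2)$-private. The tags are induced by some $\vartheta$ whose score is within $E+\lambda^2$ of optimal.*

**Proof** A tag vector on $S$ has between $1$ and $A$ extensions to $S+x$. Their total weight is between $1/e$ and $eA$ times its own, which gives privacy. A union bound gives utility. ■

The same proof allows one component of $\vartheta$, ranging over a public finite set, to be included in the tag vector and published.

### 2.2. The Interior Point Problem

**Lemma 3 (Cohen et al., 2023)** *For an ordered domain $\mathcal Y$, an $(\epsilon_0,\delta_0)$-differentially private algorithm returns a point between its smallest and largest inputs with probability $1-\beta_0$, given $O(\epsilon_0^{-1}\log^*|\mathcal Y|\log^2(\log^*|\mathcal Y|/\beta_0\delta_0))$ inputs.*

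We call this algorithm IP. We use it with $\beta_0=\delta_0=1/B$, $\epsilon_0=\lambda^{-O(1)}$ and $\log^*|\mathcal Y|=O(\ell\lambda)$. It then needs $n_{IP}=\ell\lambda^{O(1)}$ inputs.

## 3. Privately Learning Half-spaces

### 3.1. Learning Ellipsoids

#### 3.1.1. Capping Leverage

Let $S$ consist of nonzero vectors in $\mathbb R^d$, and fix a *floor* $M\succ0$. For $z\in[0,\infty)^S$ define
$$\Sigma(z)=M+\sum_{a\in S}e^{-z_a}aa^\top,\qquad \sigma_a(z)=e^{-z_a}\|a\|^2_{\Sigma(z)^{-1}}.$$
The leverages $\sigma_a$, together with $\operatorname{tr}(M\Sigma^{-1})$, sum to $d$.

The total leverage of $Y\subseteq S$ is $\operatorname{tr}(U(U+V)^{-1})$, where $U$ is the contribution of $Y$ to $\Sigma$ and $V$ is the rest. It is strictly increasing in $U$ and nonincreasing in $V$. Hence
$$Y=\{a:z_a<z'_a\}\ne\emptyset\quad\Longrightarrow\quad\sum_{a\in Y}\sigma_a(z)>\sum_{a\in Y}\sigma_a(z').\tag{1}$$

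Let $K\ge8$, and let the *caps* $\theta_a:[0,\infty)\to[1,2]$ be continuous and nondecreasing. Unless stated otherwise, $\theta_a\equiv1$. Call $z$ *feasible* if $K\sigma_a(z)\le\theta_a(z_a)$ for all $a$. Call it *saturated* if $K\sigma_a(z)\ge\theta_a(z_a)$ whenever $z_a>0$.

By the first-order conditions, a minimizer of the coercive function
$$\Phi_K(z)=K\log\det\Sigma(z)+\sum_a\int_0^{z_a}\theta_a$$
is both feasible and saturated. By (1), every saturated vector lies below every feasible one. So the minimizer $z^K$ is unique. It is the least feasible vector and the greatest saturated one. Put $\Sigma^K=\Sigma(z^K)$.

At most $Kd$ coordinates of $z^K$ are positive. Decreasing $K$, raising the caps or the floor, or adding examples makes $z^K$ smaller and $\Sigma^K$ larger. Indeed, the old solution stays feasible once new examples are given large coordinates.

**Lemma 4** *The solutions for $S$ and $S+x$ satisfy the following.*

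1. *On $S$ we have $\bar z^K\le z^K\le\bar z^{K+2}$. Also $\bar\Sigma^{K+2}\preceq2\Sigma^K$.*
2. *$\sum_{a\in S}\big(\theta_a(z_a^K)-\theta_a(\bar z_a^K)\big)\le2$.*
3. *$\int_{K'}^{K''}\log\frac{\det\bar\Sigma^K}{\det\Sigma^K}\,dK\le4+2\big(\bar z_x^{K''+2}-\bar z_x^{K'}\big)$ for $K'\le K''$.*

**Proof** Deleting $x$ from $\bar\Sigma^{K+2}$ leaves at least $\frac K{K+2}\bar\Sigma^{K+2}$. The remaining vector is therefore feasible for $K$, which proves part 1.

For part 2, let $Y=\{a:\bar z^K_a<z^K_a\}$. Adding $x$ does not increase the leverage of $S\setminus Y$ or of the floor. So $Y$ loses at most $\bar\sigma_x\le2/K$. Now use saturation of $z^K$ and feasibility of $\bar z^K$.

For part 3, $\min\Phi_K$ is concave in $K$ with supergradient $\log\det\Sigma^K$. The integral thus equals $\Delta(K'')-\Delta(K')$, where $\Delta(K)=\min\bar\Phi_K-\min\Phi_K$. Deleting $x$ gives $\Delta(K')\ge\int_0^{\bar z_x^{K'}}\theta_x$. By part 1, appending the coordinate $\bar z_x^{K''+2}$ to $z^{K''}$ raises $\log\det$ by at most $4/K''$. Hence $\Delta(K'')\le4+\int_0^{\bar z_x^{K''+2}}\theta_x$. ■

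Part 3 says that an example has little influence unless its own weight moves with $K$.

Put $\kappa=\eta/(4\lambda^8)$ and $K_i=(1+\kappa)^iK$ for $|i|\le\lambda^8$. All these *rungs* lie between $(1\pm\eta)K$. Write $z^{(i)}$ and $\Sigma^{(i)}$ for the solution at $K_i$. For *offsets* $c\ge0$, let $z^{(i)}[c]$ be the least feasible vector that is at least $c$. Everything above applies with offsets, after rescaling $a$ by $e^{-c_a/2}$.

**Algorithm 1: Test$(i,c,t,\rho)$**

1. Let $r_a(z)=\min\{1,(z-t_a)_+/\rho\}$.
2. Let $y^{K'}$ be the solution at $K'$ with offsets $c$ and caps $1+\kappa r_a$.
3. Let $\pi_a$ be the average of $r_a(y_a^{K'})$ over $K'\in[K_i,K_{i+1}]$.
4. Flag each $a$ for which $\pi_a+N(0,(4\lambda)^{-2})>1/2$.

**Lemma 5** *Let $K\ge\lambda^5/\kappa^2$.*

1. *Test flags $a$ if $z_a^{(i-1)}[c]\ge t_a+\rho$, and only if $z_a^{(i+1)}[c]>t_a$.*
2. *It is jointly $O(\lambda^2/(\kappa\sqrt K))$-private.*
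3. *Adding $x$ changes the law of the flags on $S$ by at most $P^{O(1)}\big(1+\bar z_x^{(i+2)}[c]-\bar z_x^{(i-1)}[c]\big)/\rho$ in total variation.*

**Proof** Part 1 follows from $z^{(i-1)}[c]\le y^{K'}\le z^{(i+1)}[c]$.

Lemma 4(1) gives $\|\pi-\bar\pi\|_\infty\le2/(\kappa K_i)$, and Lemma 4(2) gives $\|\pi-\bar\pi\|_1\le2/\kappa$. The $\ell_2$-sensitivity is therefore at most $2/(\kappa\sqrt{K_i})$, which proves part 2.

Finally, $y_a$ is the least $z\ge c_a$ with $z+\log\theta_a(z)\ge\log(K'\|a\|^2_{\Sigma(y)^{-1}})$. Thus $|y_a-\bar y_a|\le\log(\det\bar\Sigma/\det\Sigma)$, and Lemma 4(3) proves part 3. ■

**Algorithm 2: Flatten$(i,c,\rho,\rho')$**

While $\rho>\rho'$:

1. Run Test$(i-1,\,c,\,c+0.4\rho,\,0.2\rho)$ and add $0.2\rho$ to $c_a$ for each flagged $a$.
2. Set $\rho\leftarrow0.8\rho$ and $i\leftarrow i-2$.

**Lemma 6** *Suppose that initially $z^{(i)}[c]\le c+\rho$. Then the offsets never exceed the initial $z^{(i)}[c]$. The final offsets $c'$ and final rung $i'$ satisfy $z^{(i')}[c']\le c'+\rho'$. Consequently $\Sigma(c')\preceq e^{\rho'}\Sigma^{(i')}$, every $\sigma_a(c')$ is at most $2e^{\rho'}/K$, and deleting one example shrinks $\Sigma(c')$ by a factor of at most $2e^{\rho'}$.*

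**Proof** Consider one iteration, with new offsets $c^+$, and let
$$y=\min\big(z^{(i)}[c],\ z^{(i-2)}[c]+0.2\rho\big).$$
Feasibility is preserved by adding a positive constant and by taking minima. So $y$ is feasible at rung $i-2$. Lemma 5(1) gives $c^+\le y\le c^+ +0.8\rho$, on both flagged and unflagged examples. Induction proves the first two claims. The others follow by comparing $\Sigma(c')$ term by term with $\Sigma(z^{(i')}[c'])$. ■

#### 3.1.2. Releasing an Ellipsoid

**Lemma 7 (Rounding)** *For $\rho\ge1$ there is a randomized map satisfying $\Sigma\preceq\mathrm{Round}_\rho(\Sigma)\preceq e^{B^2\rho}\Sigma$ for all $\Sigma\succ0$. If $e^{-\rho}\Sigma\preceq\Sigma'\preceq e^\rho\Sigma$, its outputs on $\Sigma$ and $\Sigma'$ have negligible total variation distance.*

**Proof** Let $\Sigma=FF^\top$ be the Cholesky factorization, and let $R=B\rho$. Draw a lower triangular $T$ whose entries have independent logarithms, with $\log T_{ij}$ uniform on $[2iR,(2i+1)R]$. Output $e^{8d^2R}FTT^\top F^\top$. Since $\|T\|\le e^{4dR}$ and $\det T\ge1$, the two bounds hold.

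The Cholesky factor of $\Sigma'$ is $FZ$, with $Z$ lower triangular and $\|Z^{\pm1}\|\le e^{\rho/2}$. Condition on the rows above row $i$, which determine the same information in $T$ and in $ZT$. Then $(ZT)_{ij}$ equals $Z_{ii}T_{ij}$ plus a constant of relative size at most $de^{\rho-R}$. Its law is within $O(1/B)$ of that of $T_{ij}$. Summing over entries, $ZT$ and $T$ are within $O(d^2/B)$. ■

In the next algorithm, let
$$q=\lambda^5,\qquad J=\lambda^2n_{IP},\qquad \Gamma_0=\Gamma/B^3,\qquad k_0=2/(\kappa\eta),\qquad h_H(a)=(\log\|a\|^2_{H^{-1}})_+.$$
A *geometric* index equals $j\ge1$ with probability $2^{-j}$. We abort if it exceeds $\lambda^2$.

**Algorithm 3: Ellipsoid$(S,K)$**

Start with $M=I$ and repeat the following epoch.

1. Assign the examples independently to $J$ random blocks and multiply their copies in the blocks by $\sqrt J$. Draw $K'\in[K_2,K_3]$, $K''\in[K_{-3},K_{-2}]$ and $\xi\in[0,1]$ uniformly. In block $t$, with floor $M$, compute
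$$X_t=\log\det\Sigma_t^{K''/J}-\log\det\Sigma_t^{K'/J},\qquad Y_t=\lceil\log(X_t+\Gamma_0)+\xi\rceil.$$
2. Sort the $Y_t$ in decreasing order and cut them into slices of size $n_{IP}$. Run IP on a slice with a geometric index. Let $D$ be the exponential of its output.
3. Let $N=\mathrm{Round}_{2D}(\Sigma^{(0)})$. If $D\le100\Gamma_0$, return $N$.
4. Draw a geometric *type* $j$. Put $\rho_j=D/B^{10j}$, $W=3B^2\rho_j$ and $\tau_j=B^5\rho_j$.
5. Put $c^0=(h_N-D)_+$. Obtain $c$ from Flatten$(-jq-2,\,c^0,\,3B^2D,\,\rho_j)$. Let $H=\mathrm{Round}_{2\rho_j}(\Sigma(c))$.
6. Run Test$(jq,\,0,\,h_H+\tau_j,\,\tau_j)$. The flagged examples are *retired*.
7. Run Test$(-jq,\,0,\,h_H-2\tau_j,\,\tau_j)$. Each unflagged example receives a *strike*.
8. Delete the retired examples and those with $k_0$ strikes. Set $M\leftarrow M+e^{-2W}H$.

**Theorem 8** *There is $K_\star=\ell\lambda^{O(1)}$ such that, for $K_\star\le K\le P$, Algorithm 3 is $O(1)$-private. For some $R\subseteq S$ with $|R|\le\eta|S|$, its output $N$ satisfies*
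$$\Sigma^{(1+\eta)K}(S\setminus R)\preceq N\preceq e^\Gamma\,\Sigma^{(1-\eta)K}(S),$$
*where both solutions have floor $I$.*

**Proof** Run IP with privacy parameter $\epsilon_1=1/(k_0\lambda^5)$. Choose $K_\star\ge J\lambda^5/\kappa^2$ large enough that Test is also $\epsilon_1$-private.

*The scale.* Let $|i|\le4$. By matrix Chernoff, the restriction of $z^{(i+1)}$ to a block is feasible at $K_i/J$, and the restriction of $z^{(i-1)}$ is saturated. Hence
$$z^{(i-1)}\le z_t^{K_i/J}\le z^{(i+1)},\qquad \tfrac12\Sigma^{(i+1)}\preceq\Sigma_t^{K_i/J}\preceq2\Sigma^{(i-1)}.\tag{2}$$
Let $\Delta_i=\log\det\Sigma^{(-i)}-\log\det\Sigma^{(i)}$. Then $\Delta_1-2d\le X_t\le\Delta_4+2d$. So $\Delta_1\le D$, and $\Delta_4\ge D/10$ unless the algorithm returns.

Lemma 7 gives $c^0\le z^{(0)}\le c^0+3B^2D$. It also gives $c_a^0\le z_a^{(0)}-D$ whenever $c_a^0>0$. Lemma 6 therefore applies, and Flatten descends $O(\lambda^4)<q-4$ rungs. With $y=z^{(-jq-2)}[c^0]$ we obtain
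$$\Sigma(y)\preceq H\preceq e^W\Sigma^{(-(j+1)q)}.\tag{3}$$
In particular $h_H\le y$. By Lemma 5(1),
$$z_a^{(jq-1)}-z_a^{(-jq+1)}\ge4\tau_j\quad\Longrightarrow\quad a\text{ is retired or struck.}\tag{4}$$

*Strikes.* Every struck example lies in $Y=\{a:z_a^{(-jq-1)}<y_a\}$. Let $F=\{a\in Y:y_a=c_a^0\}$. On $F$ we have $c^0>0$, hence $h_H\le c^0\le z^{(0)}-D$. So all of $F$ is retired.

On $Y\setminus F$, the leverage at $y$ equals $1/K_{-jq-2}$. Thus (1) gives $|Y|\ge(1+\kappa)|Y\setminus F|$, and so $|Y|\le2|F|/\kappa$. The whole run therefore has at most $2|S|/\kappa$ strikes. The set $R$ of examples deleted for strikes alone has size at most $\eta|S|$.

If an epoch does not return, some example has $z_a^{(4)}-z_a^{(-4)}\ge\Delta_4/d\ge4\tau_j$. By (4) and the bound $|Y|\le 2|F|/\kappa$, some example is retired. So there are at most $|S|+1$ epochs.

*The lower bound.* Consider the solution at rung $\lambda^8$ for the surviving examples outside $R$. An example about to be retired has $z_a>h_H(a)+\tau_j$ in this solution. Together, such examples contribute at most $Pe^{-\tau_j}H\preceq e^{-2W}H$. The increase of the floor replaces their contribution, so the other coordinates stay feasible. The matrix of this solution therefore never decreases. At the end it is at most $\Sigma^{(0)}\preceq N$.

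*The upper bound.* Let $z^*,\Sigma^*$ be the initial solution at rung $-\lambda^8$. Suppose $M\preceq I+\kappa\Sigma^*$. Then $z^*$ is saturated at the next rung for the initial dataset with floor $M$. So all current solutions at higher rungs have matrices at most $(1+\kappa)\Sigma^*$. By (3), an epoch adds at most $2e^{-W}\Sigma^*$ to the floor, and the supposition persists through all epochs. Lemma 7 now gives $N\preceq e^\Gamma\Sigma^*$.

*Privacy.* Follow the run on $S+x$ while $x$ survives. Compare each step with the step on $S$ given the same public history, the same tags on $S$, and the same data-independent choices. Once $x$ is deleted, the steps coincide.

Both calls to Round differ negligibly. For step 3, this follows from Lemma 4(1) and $\bar\Delta_1\le D$. For step 5, it follows from Lemma 6.

For $j\ge0$ put
$$m_j=\bar z_x^{((j+1)q-1)}-\bar z_x^{(-(j+1)q+1)}.$$
Say that a choice of slice or type *catches* $x$ if it forces this epoch to return, retire $x$, or strike $x$.

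Call type $j$ *costly* if $m_j\ge\rho_j/B$. If it is not costly, all tests in the epoch differ negligibly, by Lemma 5(3). Inside Flatten, we use here that the offsets stay below $\bar z^{(0)}$. If it is costly, then $m_j\ge4\tau_{j+1}$, and type $j+1$ catches $x$ by (4).

Call a slice *costly* if its contents differ in the two runs. Only the block $t$ containing $x$ changes. Lemma 4(3), inequality (2) and Markov's inequality give $|X_t-\bar X_t|\le B(1+m_0)$. Because of the random shift $\xi$, either $Y_t=\bar Y_t$, or both $e^{Y_t}$ and $e^{\bar Y_t}$ are at most $15B^2(1+m_0)$.

Hence the slice following a costly one yields $D\le15B^2(1+m_0)$. Then either the algorithm returns, or $m_0\ge D/B^3\ge4\tau_j$ for every type $j$. So that slice catches $x$.

Ignoring the negligible last index, each draw is thus at most twice as likely to be costly as to catch $x$. It follows that $\exp(\#\text{costly}/5-\#\text{catching})$ is a supermartingale. There are at most $2k_0+2$ catching draws, so there are $O(k_0+\lambda^2)=O(k_0)$ costly draws.

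Up to negligible total variation, the run on $S+x$ therefore uses the transition probabilities of the run on $S$ in all but $O(k_0\lambda^5)$ calls to IP and Test. Each of these calls is $\epsilon_1$-private on every history. Composition completes the proof. ■

Say that $N$ *covers* $a$ if $\|a\|_{N^{-1}}\le1$. Unless stated otherwise, we run Ellipsoid with $K=K_\star$.

**Corollary 9** *The output satisfies $N\succeq I$ and covers all but $\eta|S|+2K_\star d$ examples. If $\|u\|\le1$ and $|\langle a,u\rangle|\le1$ for all $a\in S$, then $\|u\|_N\le e^\Gamma$.*

**Proof** Examples with $z_a=0$ in the lower bound are covered. The upper bound gives $N\preceq e^\Gamma(I+\sum aa^\top)$. ■

### 3.2. Learning Half-spaces With a Moderate Margin

Append a coordinate $1$ to each point, normalize it, and multiply it by its label. An instance is now a distribution $\mathcal D$ on unit vectors $a$, and we seek $w$ with $\langle a,w\rangle>0$. We continue to write $d$ for the dimension. Define
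$$\mathrm{opt}_L=\sup_{\|w\|\le1}\Pr[\langle a,w\rangle\ge e^{-L}].$$
From here on, a *fresh sample* consists of $n=d\ell\lambda^{O(1)}$ new examples. Its size is chosen so that tagging errors and terms of order $Kd$ are much smaller than $\eta n$.

**Lemma 10** *Let $L=12\Gamma$. Using $O(\lambda^5)$ fresh samples, each accessed $O(\log\lambda)$-privately, one can find $w$ with $\Pr[\langle a,w\rangle>0]\ge\mathrm{opt}_L-O(1/\lambda)$.*

**Proof** We first define a *sketch* of vectors $p$ of norm at most $e^L$. Run Flatten$(0,0,3L,1)$ with floor $I$ and $K=K_\star$, and output $g\sim N(0,\Sigma(c)^{-1})$.

All leverages are at most $6/K$. Adding an example thus changes the variance of $g$ in one direction by a factor $1-O(1/K)$. So the sketch is $O(1)$-private. All but $Kd$ vectors have $c_p=0$, and these satisfy $|\langle p,g\rangle|\le\lambda^{-4}$.

*Improving the scales.* Maintain a public function $s$ and a number $D$, initially $s\equiv1$ and $D=L$. Call $a$ *good* for $u$, where $\|u\|\le1$, if
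$$\max\{e^{-L},e^{-D}s(a)\}\le\langle a,u\rangle\le s(a).$$
On a fresh sample, apply Lemma 2 with the number of good examples as the score. Tag a good example by the location of $\log(\langle a,u\rangle/s(a))$ among $A=3\lambda^2/\eta$ equal parts of $[-D,0]$. The tag determines a positive multiple $p$ of $a$ with $\langle p,u\rangle\in[e^{-D/A},1]$ and $\|p\|\le e^L$.

Sketch these vectors. Since $\|u\|_{\Sigma(c)}\le\sqrt{n+1}$, Gaussian anticoncentration gives $|\langle p,g\rangle|\ge\langle p,u\rangle/B^2$. So all but $Kd$ tagged examples remain good after the update
$$s(a)\leftarrow B^2|\langle a,g\rangle|,\qquad D\leftarrow D/A+2\lambda^2.$$
By uniform convergence, the largest attainable good mass drops by $O(\eta)$. After $\lambda^5$ rounds, $D\le3\lambda^2$. One more tagging gives a set $S'$ of at least $(\mathrm{opt}_L-O(1/\lambda))n$ vectors with $|\langle p,u\rangle-1|\le\eta$.

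*Regression.* For $T\subseteq S'$, let
$$V(T)=\min_w\Big(\|w\|^2+\sum_{p\in T}(\langle p,w\rangle-1)^2\Big)\le1+\eta^2n,$$
with minimizer $w_T$. Draw $T$ with probability proportional to $e^{-V(T)}$. Output $w_T+\lambda^3g$, where $g$ is a sketch of $T$.

Adding $x$ multiplies the normalizing constant by a factor in $[1,2]$. Sets $T+x$ with $V(T+x)>V(T)+\lambda^2$ have negligible total probability. For the others, $w_{T+x}-w_T$ has length at most $\lambda$ in the norm of $I+\sum_Tpp^\top\succeq\Sigma(c)$. The noise hides this shift, so the output law for $T+x$ is within a constant factor of that for $T$, up to negligible slack. The step is therefore $O(1)$-private.

The output errs on at most $Kd+4V(T)\le\eta n/4$ elements of $T$. Consider the event that some half-space errs on at least $\eta n$ elements of $S'$ but on at most $\eta n/4$ elements of $T$. For uniform $T$, its probability is at most $n^{O(d)}e^{-\eta n/16}$. Our law of $T$ has density at most $e^{1+\eta^2n}$ relative to the uniform law, so the event remains negligible. Uniform convergence finishes the proof. ■

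### 3.3. Learning Half-spaces With an Arbitrary Margin

Fix $L\ge B\Gamma$. Adding Laplace noise to the empirical optimum on a fresh sample gives a public $\omega$ with $|\omega-\mathrm{opt}_L|\le2\eta$. In Sections 3.3.1 and 3.3.2 we assume $\omega\ge1/2$.

#### 3.3.1. Separating Two Scales

A *frame* is a public invertible linear change of coordinates, followed by normalization of the examples.

**Definition 11** *For $\|u\|,\|v\|\le1$ and positive $D,G,L'$, call $a$*

- *inner if $\langle a,u\rangle\ge\max\{e^{-D},|\langle a,v\rangle|\}$;*
- *outer if $\langle a,v\rangle\ge\max\{e^{-L'},e^G|\langle a,u\rangle|\}$.*

*Given a public bit $\chi$, we call $(u,v)$ a $(D,G,L')$-pair of loss $\zeta$ if*
$$\min\Big\{\Pr[\text{inner}]+\Pr[\text{outer}]-\omega,\ \ \Pr[\text{inner}]-\tfrac1{300},\ \ \Pr[\text{outer}]-\tfrac\chi{300}\Big\}\ge-\zeta.\tag{5}$$

We seek a frame in which a pair with $G\gg D$ exists. The pair itself is never released.

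Suppose each example carries a list of at most $1/\eta$ integers. Given $b>0$, call $a$ *matched* if $|\langle a,v\rangle|\le\langle a,u\rangle$ and $e^{b(k-1)}\langle a,u\rangle\in[e^{-2b},1]$ for some listed $k$.

**Lemma 12 (Rescaling)** *Suppose some $(u,v)$ satisfies (5) for the empirical frequencies on a fresh sample, with "matched" in place of "inner". The lists may depend on the sample. Then one can find a frame in which $\mathcal D$ has a $(2b+2\Gamma,G,L'+\Gamma)$-pair of loss $\zeta+O(\eta)$. The algorithm is $O(\log\lambda)$-private with respect to an example and its list.*

**Proof** Apply Lemma 2 to $(u,v)$, scoring by the left side of (5) expressed in counts. Tag each matched example by its least suitable $k$. There are $n^{O(d)}$ tag vectors.

Run Ellipsoid on the vectors $e^{b(k-1)}a$ to obtain $N$. By Corollary 9, $\|u\|_N,\|v\|_N\le e^\Gamma$. Also, all but $O(\eta n)$ matched examples satisfy $\langle a,u\rangle\ge e^{-2b}\|a\|_{N^{-1}}$.

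To pass to $\mathcal D$, draw $g\sim N(0,\eta^2e^{-4b}N^{-1})$ in the analysis. For each $a$, with probability $1-O(\eta)$,
$$\eta^2e^{-2b}\|a\|_{N^{-1}}\le|\langle a,g\rangle|\le e^{-2b}\|a\|_{N^{-1}}.$$
Apply uniform convergence to the sets $\{a:\langle a,u\rangle\ge\max(|\langle a,g\rangle|,|\langle a,v\rangle|)\}$ and average over $g$. This transfers the margin bound to $\mathcal D$, losing a factor $\eta^2\ge e^{-\Gamma}$ in margin and $O(\eta)$ in mass. Uniform convergence applies directly to the outer examples.

Use the frame $a\mapsto N^{-1/2}a$ and the pair $e^{-\Gamma}N^{1/2}(u,v)$. ■

It remains to produce lists privately. Put $\gamma=e^{-L}/2$, and fix a finite $\gamma$-net $\mathcal N$ of the unit sphere. For $w\ne0$, let
$$y_w(a)=\log\max\{\langle a,w\rangle,\gamma^5\|w\|\}.$$
Say that $w$ *errs* on $a$ if $\langle a,w\rangle<\gamma^5\|w\|$. Say that $w\in\mathcal N$ *misses* $a$ if $\langle a,w\rangle<\gamma$. On a given dataset, let $\mathrm{wid}_t(w,w')$ be the length of the shortest interval containing at least a $1-t$ fraction of the values $y_w-y_{w'}$.

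**Algorithm 4: Align$(S)$**

1. Apply Lemma 2 to $w\in\mathcal N$, tagging the examples that $w$ does not miss and scoring by their number. Let $F$ be the tagged set. Abort if $|F|+\mathrm{Lap}(1)<n/4$. Fix $w^\circ\in\mathcal N$ that misses nothing in $F$.
2. Assign the examples of $F$ independently to $n_{IP}$ random blocks. In each block, compute the supremum of $\mathrm{wid}_{0.1}$ over pairs that each err on at most a $2\eta$ fraction, and round it up. Run IP to get $\tau_0$. Put $\tau=\max(\tau_0,B\Gamma)$, $\chi=\mathbf 1[\tau_0>B\Gamma]$, $b=B\tau$ and $G=\eta\tau$.
3. Draw $\xi$ uniformly from $[10L,BL]$. Let $\mathrm{med}(w)$ be a median of $y_w-y_{w^\circ}$ on $F$. For $a\in F$ and $k\in\mathbb Z$, put
$$p_w(a)=\frac{\xi+\mathrm{med}(w)-y_w(a)}b,\qquad\phi_w(a,k)=(1-|p_w(a)-k|)_+.$$
4. Choose a distribution $\mu$ on $\mathcal N$ minimizing $\|\pi\|_2^2+\eta^{-3}\,\mathbb E_\mu[\#\text{misses in }F]$, where $\pi=\mathbb E_\mu\phi_w$.
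5. Subsample $F$ at a sufficiently small rate $\nu=\lambda^{-O(1)}$. List $k$ for a sampled $a$ if $\pi(a,k)\ge\eta$ and $\pi(a,k)+N(0,(\eta/2\lambda)^2)\ge2\eta$.
6. Apply Lemma 12 to the subsample, with $L'=2BL$ and counts normalized by $\nu n$.

Each row of $\pi$ sums to 1, so the lists have size at most $1/\eta$. We take $n$ large enough that $\nu n$ examples still suffice for Lemma 12.

Three facts hold on every input on which step 1 does not abort.

- **(A)** Every pair that each err on at most an $\eta$ fraction of $F$ has $\mathrm{wid}_{0.11}\le\tau$ on $F$.
- **(B)** If $\chi=1$, some pair that each err on at most a $3\eta$ fraction has $\mathrm{wid}_{0.09}\ge\tau-2$ on $F$.
- **(C)** Every $w$ in the support of $\mu$ misses at most $2\eta^3|F|$ examples.

Facts (A) and (B) follow from uniform convergence on the blocks with the smallest and largest values. For (C), first-order optimality gives $\eta^{-3}\#\text{misses}(w)\le2\langle\pi,\phi_{w^\circ}\rangle\le2|F|$.

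**Lemma 13** *Algorithm 4 is $O(1)$-private.*

**Proof** By Lemma 2, it suffices to compare datasets $F$ and $F+x$ that both have a reference vector with no misses. The size test and step 2 are $O(1)$-private, so fix $\tau$.

By (A), $y_{w^\circ}-y_{\bar w^\circ}$ is within $\tau$ of some $s\in[-2L,2L]$ on 89% of $F$. Let $w$ lie in the support of $\mu$ or $\bar\mu$. By (C), fact (A) also applies to $(w,w^\circ)$ and $(w,\bar w^\circ)$. The three 89% sets intersect, so
$$|\overline{\mathrm{med}}(w)-\mathrm{med}(w)-s|\le3\tau.$$
Couple $\bar\xi=\xi-s$, at negligible cost. For all such $w$, the vectors $\phi_w$ and $\bar\phi_w$ then differ on $F$ by at most $6n/B$ in $\ell_1$.

The two objectives thus differ by $O(\eta^{-3})$ at both $\mu$ and $\bar\mu$. Strong convexity in $\pi$ gives $\|\pi-\bar\pi\|_2^2=O(\eta^{-3})$.

Call a row of $\pi-\bar\pi$ *small* if its norm is at most $\eta/\lambda^4$. For small enough $\nu$, a Chernoff bound shows that the sampled small rows have total $\ell_2$-norm $O(\eta/\lambda^3)$. The Gaussian noise hides this change. The condition $\pi\ge\eta$ has negligible effect on the at most $2n/\eta$ coordinates that could be listed in either run.

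There are $\lambda^{O(1)}$ other rows, including that of $x$, and this bound does not depend on $\nu$. By Lemma 12 and subsampling, changing one of them costs $\nu\lambda^{O(1)}$. Group privacy completes the proof for small enough $\nu$. ■

**Lemma 14** *On a fresh sample, Algorithm 4 outputs a frame with a $(2B\tau+2\Gamma,\,G,\,2BL+\Gamma)$-pair of loss $O(\eta)$.*

**Proof** We have $|F|\ge(\omega-O(\eta))n$. The lists contain every $k$ with $\pi(a,k)\ge3\eta$. We construct $(u,v)$ on $F$ using only these entries. A Chernoff bound transfers its frequencies to the subsample. That subsample is the part in $F$ of an i.i.d. sample of size $(1\pm\eta)\nu n$, so Lemma 12 then applies.

Put $\tilde w=e^{-\xi-\mathrm{med}(w)}w$. On unmissed examples, $\langle a,\tilde w\rangle=e^{-bp_w(a)}$. On the support of $\mu$, we have $|\mathrm{med}(w)|\le\log(1/\gamma)$.

Draw $w_0,\dots,w_r$ independently from $\mu$, where $r=1/\eta$. Put $u=\tilde w_0$ and $w'=\sum_{i\ge1}\tilde w_i$. Call $a$ *listed* if $\pi(a,k)\ge3\eta$ for some $k$ within 1 of $p_0=p_{w_0}(a)$. Call it *dominated* if $p_{w_i}(a)\le p_0-1/2$ for some $i$.

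If $a$ is not listed, then $\mu\{w:p_w(a)\in[p_0-1/2,p_0]\}\le12\eta$. The random variable $Z=\mu\{w:p_w(a)\le p_0\}$ satisfies $\Pr[Z\le t]\le t$. Hence the probability that $a$ is neither listed nor dominated is at most
$$\mathbb E\big(1-(Z-12\eta)_+\big)^r\le13\eta.$$
Fix draws for which all but an $O(\eta)$ fraction of $F$ are missed by no $w_i$ and are listed or dominated.

*Few examples are dominated.* Each partial sum $s_i=\tilde w_1+\dots+\tilde w_i$ errs on at most an $\eta$ fraction, by (C) and $\gamma^3/r\ge\gamma^5$. We claim that $y_{s_i}-y_{w^\circ}+\xi\le3i\tau$ on 89% of $F$.

For $i=1$ this is (A). Adding $\tilde w_{i+1}$ gives the bound $3i\tau+\tau+1$ on 77% of $F$. This set meets the 89% set that (A) provides for $s_{i+1}$, which proves the claim for $i+1$. Applying (A) also to $u$, we conclude that
$$y_{w'}-y_u\le(3r+1)\tau\le b/8\quad\text{on 77\% of }F.$$

*Choosing $v$.* There are two cases.

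Suppose first that $\chi=0$, or that $y_{w'}-y_u>b/4$ on at least 1% of $F$. Take $v=e^{-t}w'$ with $t\in[b/8,\ b/4-G]$.

Otherwise use (B) and the inequality $\mathrm{wid}_{0.09}(w,w'')\le\mathrm{wid}_{0.045}(w,u)+\mathrm{wid}_{0.045}(w'',u)$. They give a unit vector $w^*$ that errs on at most a $3\eta$ fraction and has $\mathrm{wid}_{0.045}(w^*,u)>\tau/3$. So some value $s$ of $y_{w^*}-y_u$ has at least 2.2% of $F$ at or below $s$, and at least 2.2% above $s+\tau/3$. Note that $s\ge\xi-6\log(1/\gamma)\ge L$. Take
$$v=e^{-t}\big(w'+e^{b/4-s}w^*\big),\qquad t\in[b/4+1,\ b/4+\tau/4].$$

In both cases $\|u\|,\|v\|\le1$. Apart from an $O(\eta)$ fraction of $F$, both inner products are positive and $\langle a,u\rangle\ge e^{-2BL}$. Consider the ratio $\langle a,v\rangle/\langle a,u\rangle$ on the remaining examples.

An example with ratio at most 1 is not dominated, since $t<b/2$. It is therefore listed, and hence matched. An example with ratio at least $e^G$ is outer. The first kind makes up at least $1\%-O(\eta)$ of $F$, and so does the second when $\chi=1$.

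Finally, $t$ ranges over an interval of length at least $\tau/5=G/(5\eta)$. Some $t$ thus leaves only an $O(\eta)$ fraction of ratios in $(1,e^G)$. Since $|F|\ge0.49n$, condition (5) follows. ■

**Corollary 15** *With $\lambda^2$ further fresh samples, one can privately find a frame with a $(D,G,L')$-pair of loss $O(\lambda^2\eta)$, where $D=6\tau/B$ and $L'=3BL$. In particular $G\ge100D$ and $D\ge6\Gamma$, with $D=6\Gamma$ when $\chi=0$.*

**Proof** Apply Lemma 12 with $b=D/8$ and all lists equal to $\{0,\dots,8\}$. Every inner example is matched, so $D$ becomes $D/4+2\Gamma$. Repeat $\lambda^2$ times, and use $4^{\lambda^2}=B^2$ and $\Gamma\le\tau/B$. ■

#### 3.3.2. Dividing the Dimensions

**Lemma 16** *In the frame of Corollary 15, an $O(1)$-private algorithm on two fresh samples outputs a routing rule and subspaces $Q_{\rm in},Q_{\rm out}$ with the following properties.*

1. *The rule is invariant under $a\mapsto-a$. It sends mass at least $1/400$ inward and at least $\chi/400$ outward.*
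2. *$\dim Q_{\rm in}+\dim Q_{\rm out}\le(1+O(\eta))d$.*
3. *Some $u'\in Q_{\rm in}$ and $v'\in Q_{\rm out}$ of norm at most 1 satisfy*
$$\Pr[\text{inward},\ \langle a,u'\rangle\ge e^{-2D}]+\Pr[\text{outward},\ \langle a,v'\rangle\ge e^{-2L'}]\ge\omega-O(\lambda^2\eta).$$

**Proof** *Step 1: routing.* On the first sample, apply Lemma 2 with the score (5) in counts, tagging the outer examples. Run Ellipsoid on $e^Ga$ for these examples, obtaining $N$.

Then $\|u\|_N\le e^\Gamma$. So inner examples have $\|a\|_{N^{-1}}\ge e^{-D-\Gamma}$, while covered outer examples have $\|a\|_{N^{-1}}\le e^{-G}$. Draw $g\sim N(0,N^{-1})$ and send $a$ outward when $|\langle a,g\rangle|\le e^{-G/2}$.

This routes both groups correctly on the sample. By uniform convergence, some pair has loss $O(\lambda^2\eta)$ even when only correctly routed examples count as inner or outer. We adopt this convention. Part 1 follows.

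*Step 2: a certificate for the outer dimension.* Let $K=K_\star\lambda^3/\eta^4$. Let $Q_m$ be the span of the first $m$ columns of a public Gaussian matrix. Give each example of the second sample a uniform number $U_a\in[0,1]$.

Call a set *$u$-sparse* if it has weights $c_a\le e^{3L'}$, with $c_a\langle a,u\rangle^2\le e^{-G}$, that give every element leverage at least $1/K$ in $I+\sum c_aaa^\top$. This property passes to subsets. So the size $\mathrm{sp}_u(A)$ of the largest $u$-sparse subset of $A$ has sensitivity 1. It is at most $Kd$.

Consider parameters $(m,u,v,v',g_1,\dots,g_k)$, where $u,v,v'$ lie in the unit ball, $v'\in Q_m$, and $k=O(\lambda/\eta^2)$. They tag the set
$$A=\Big\{a\text{ outer}:\ U_a\le1-2\eta,\ \ U_a\langle a,v\rangle^2\le\sum_i\langle a,g_i\rangle^2\Big\}.$$
Let $\mathrm{fit}(u,v')$ count the inward examples with $\langle a,u\rangle\ge e^{-D}$ and the outward ones with $\langle a,v'\rangle\ge e^{-2L'}$. Put $\omega'=\omega-C'\lambda^2\eta$ for a suitable constant $C'$. Apply Lemma 2, publishing $m$, with the score
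$$\min\big\{\mathrm{fit}(u,v')-\omega'n,\ \ \mathrm{sp}_u(A)-K(m-6\eta d),\ \ \mathrm{sp}_u(A)-|A|\big\}.\tag{6}$$
The tags are determined by the signs of $O(n)$ polynomials of degree at most 2 in $O(kd)$ variables. There are $n^{O(kd)}$ sign patterns (Warren, 1968), so the tagging error is at most $E:=\eta^2Kd$.

We show that some parameter has a nonnegative score. Take the pair from Step 1. For outer $a$, put $\hat a=B^2a/\langle a,v\rangle$. Let $z,\Sigma,\sigma$ describe the solution at $K$ for these vectors, with floor $I$. Let $m$ be the number of eigenvalues of $\Sigma$ above $1/\eta$. Then $\sum_a\sigma_a\ge(1-\eta)m$.

Let $\tilde v\in Q_m$ have the same projection as $v$ on the corresponding eigenspace. The least singular value of an $m\times m$ Gaussian matrix is below $t$ with probability $O(t\sqrt m)$. Hence $\|\tilde v\|\le B/2$.

If $z_a=0$, then $|\langle\hat a,v-\tilde v\rangle|\le\|v-\tilde v\|_\Sigma\le B/\sqrt\eta$, whereas $\langle\hat a,v\rangle=B^2$. So $v'=\tilde v/B$ has margin at least $e^{-2L'}$ on all but $Kd$ outer examples. This makes the first term of (6) nonnegative.

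Choose the $g_i$ as suitably scaled draws from $N(0,\Sigma^{-1})$. By chi-squared concentration, they can be fixed so that every outer $a$ enters $A$ with a probability $t_a$ satisfying
$$(1-4\eta)K\sigma_a\le t_a\le(1-2\eta)K\sigma_a.$$
Then $|A|\ge K(m-6\eta d)$, and no sampled example has $t_a<1/B$.

Give a sampled $\hat a$ the weight $e^{-z_a}/t_a$. By matrix Chernoff, the resulting matrix is at most $(1+\eta)\Sigma$, so every leverage is at least $1/K$. The weight on $aa^\top$ is at most $B^5/\langle a,v\rangle^2$. Therefore $A$ is $u$-sparse, and the other two terms of (6) are nonnegative.

We now work with the selected parameter, for which every term of (6) is at least $-E$. Put $Q_{\rm out}=Q_m$.

*Step 3: scales for the certificate.* Run Ellipsoid on $\{e^{2L'}a:a\in A\}$ with parameter $K'=K(1+\eta)/(1-\eta)$. Call the output $N_1$, and put $p_a=a/\|a\|_{N_1^{-1}}$.

Let $z$ be the solution at $(1+\eta)K$ for this input. Let $z'$ encode the weights of a largest $u$-sparse subset of $A$, with $z'_a=\infty$ on the at most $E$ other examples. Note that $z'>0$.

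For $Y=\{a:z_a<z'_a\}$, inequality (1) gives $|Y|/(1+\eta)\ge|Y|-E$. So $|Y|\le2E/\eta$. An example outside $Y$ has $z_a>0$, leverage $1/((1+\eta)K)$, and weight at most $c_a$. The upper bound of Theorem 8 therefore gives
$$\langle p_a,u\rangle^2\le2Ke^{\Gamma-G}\le e^{-G/2}\qquad(a\in A\setminus Y).\tag{7}$$

Let $R$ be the exceptional set of Theorem 8. In the solution at $(1+\eta)K'$ on $A\setminus R$, every $a\notin Y$ still has a positive coordinate, by monotonicity. Its leverage is thus $1/((1+\eta)K')$. The matrix of this solution is at most $N_1$, so the term of $a$ in it is at most $p_ap_a^\top$.

For $T\subseteq A\setminus(R\cup Y)$ and $V_T=\sum_{a\in T}p_ap_a^\top$, monotonicity of total leverage now gives
$$\operatorname{tr}\big(V_T(I+V_T)^{-1}\big)\ge\frac{|T|}{(1+\eta)K'}.\tag{8}$$

*Step 4: the inner subspace.* Apply Lemma 2 again to the same sample, with a new parameter $u$ in the unit ball. Tag those $a\in A$ with $|\langle p_a,u\rangle|\le e^{-G/4}$. Use the score
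$$\min\Big\{\max_{v'\in Q_m,\ \|v'\|\le1}\mathrm{fit}(u,v')-\omega'n,\ \ -\#\{\text{untagged }a\in A\}\Big\}.$$
By (7), the selected $u$ scores at least $-3E/\eta$.

Run Ellipsoid on $e^{G/4}p_a$ for the tagged examples, obtaining $N_2$. Then $\|u\|_{N_2}\le e^\Gamma$. Let $T$ consist of the covered tagged examples outside $R\cup Y$. Since $|A|\le Kd+E$ and $K_\star\le\eta K$, we have $|T|\ge K(m-O(\eta d))$.

By (8), $V_T$ has at least $m-O(\eta d)$ eigenvalues that are at least $\eta$. Also $e^{G/2}V_T\preceq nN_2$. So $N_2$ has at least that many eigenvalues above $e^{G/3}$. Let $Q_{\rm in}$ be the span of its other eigenvectors. This proves part 2.

The projection $u'$ of $u$ on $Q_{\rm in}$ satisfies $\|u-u'\|\le e^{\Gamma-G/6}\le e^{-D}/2$. Part 3 follows by uniform convergence. Privacy follows by composing three binary taggings and three calls to Ellipsoid. ■

#### 3.3.3. The Learner

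**Algorithm 5: Learn$(\mathcal D,L)$**

1. If the dimension is zero or the depth exceeds $400\lambda$, return a constant classifier. Otherwise compute $\omega$, and return a constant classifier if $\omega<1/2$.
2. Run Algorithm 4, Corollary 15 and Lemma 16.
3. Form two children by routing, projecting on $Q_{\rm in}$ or $Q_{\rm out}$, and normalizing. An unlabeled point with zero projection is replaced by a fixed unit vector.
4. Recurse on the outward child with parameter $6BL$.
5. If $\chi=0$, solve the inward child by Lemma 10. Otherwise recurse on it with parameter $6BL$.

Routing does not depend on labels, so the result is a decision tree with half-spaces or constants at its leaves.

**Theorem 17** *For all $\epsilon,\delta,\alpha,\beta\in(0,1)$, half-spaces over $\mathcal X^d$ have an $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity*
$$O\Big(\frac{d\log^*|\mathcal X|}{\alpha\epsilon}\cdot\log^{O(1)}\frac{2d\log^*|\mathcal X|}{\alpha\beta\epsilon\delta}\Big).$$

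**Proof** The target's labels $y$ make the system $y\langle w,(x,1)\rangle\ge1$, $x\in\mathcal X^d$, feasible. By Cramer's rule it has a solution with entries at most $(d|\mathcal X|)^{O(d)}$. So the root has $\mathrm{opt}_L=1$ for $L=B\Gamma+O(d\log(d|\mathcal X|))$. The recursion multiplies $L$ by $B^{O(\lambda)}$, which respects the norm bound of Section 2.

*Samples and privacy.* A node $v$ of dimension $d_v$ needs $O(\lambda^5)$ fresh samples. Each has size at most $d_vs$, where $s=\ell\lambda^{O(1)}$. Reserve a separate batch of $1000ds$ examples for each depth and each of these steps. A node takes the first examples of the batch that reach it, padding with a fixed example if there are too few.

Replacing one example affects one batch. It changes the input multisets of at most two nodes, by one replacement each. The tree is therefore $O(\log\lambda)$-private, and it uses $n_0=d\ell\lambda^{O(1)}$ examples.

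*Constant error.* Call a node *light* if its mass $\pi_v$ is less than $d_v/(500d)$. All other nodes receive enough examples. In the analysis, cut each branch at its first light node.

By Lemma 16(1), each recursive call has at most $1-1/400$ of its parent's mass. So the depth limit is not reached in the cut tree. Parts 2 and 3 of that lemma show that its leaves satisfy
$$\sum_vd_v\le(1+O(\eta))^{400\lambda}d\le2d,\qquad\sum_v\pi_v(1-\mathrm{opt}_v)=O(\lambda^3\eta),$$
where $\mathrm{opt}_v$ uses the margin assigned to $v$.

Light leaves thus have total mass at most $1/250$. Other leaves that return a constant have $\mathrm{opt}_v\le1/2+2\eta$, so their total mass is $O(\lambda^3\eta)$. The remaining leaves have error at most $1-\mathrm{opt}_v+O(1/\lambda)$, by Lemma 10. The total error is at most $0.1$.

*Error $\alpha$.* We use boosting by majority (Freund, 1995) for an odd number $T=\Theta(\lambda)$ of rounds. Let $\psi_t(k)$ be the probability that $k$ plus $T-t$ independent signs is negative, where each sign is $-1$ with probability $0.1$. Then $\psi_0(0)\le\alpha/2$.

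For an example, let $k$ be its number of correct votes minus wrong votes after $t$ rounds. In round $t+1$, draw $O(n_0T/\alpha)$ new examples. Accept each with probability $\psi_{t+1}(k-1)-\psi_{t+1}(k+1)$. Run the tree learner on the first $n_0$ accepted examples, padded if necessary and shuffled.

The increase of $\mathbb E\psi_t(k)$ equals the acceptance probability times the amount by which the error on the accepted distribution exceeds $0.1$. If the acceptance probability is at least $\alpha/(2T)$, there are enough examples and this increase is nonpositive. Otherwise it is at most $\alpha/(2T)$. The majority vote therefore has error $\mathbb E\psi_T(k)\le\alpha$.

Each example is used in one round, so the learner is still $O(\log\lambda)$-private. Running it on a random $\epsilon\lambda^{-O(1)}$ fraction of a larger sample gives $(\epsilon,\delta)$-privacy and the stated bound. ■

## 4. Conclusion

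Theorem 17 and the lower bound of Dharangutte and Sanyal (2026) determine the private sample complexity of half-spaces as $\tilde\Theta(d\log^*|\mathcal X|/(\alpha\epsilon))$ for polynomially small $\delta$. The transformation of Li et al. (2025) extends the upper bound to agnostic learning with an additional $\tilde O(d/\alpha^2)$ examples.

Our learner outputs a majority of decision trees and solves optimization problems by brute force. We have not shown that the same bound is attainable by a proper learner, as Huang et al. (2024) intended, or by an efficient one. We have also made no attempt to reduce the large exponent of the logarithmic factor.

## References

D. Alabi, P. Kothari, P. Tankala, P. Venkat, and F. Zhang. Privately estimating a Gaussian: Efficient, robust, and optimal. *STOC*, 2023.

N. Alon, A. Beimel, S. Moran, and U. Stemmer. Closure properties for private classification and online prediction. *COLT*, 2020.

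N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. *COLT*, 2019.

A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. *APPROX-RANDOM*, 2013.

A. Beimel, K. Nissim, and U. Stemmer. Learning privately with labeled and unlabeled examples. *Algorithmica*, 83, 2021.

G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

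E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

P. Dharangutte and A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning partitions almost optimally. *FOCS*, 2020.

Y.-H. Huang, W.-H. Chen, and S.-C. Tsai. On the sample complexity of privately learning half-spaces. *ACML*, 2024.

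H. Kaplan, Y. Mansour, U. Stemmer, and E. Tsfadia. Private learning of halfspaces: Simplifying the construction and reducing the sample complexity. *NeurIPS*, 2020.

D. Karni and E. Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40, 2011.

M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.

P. Kothari, P. Manurangsi, and A. Velingker. Private robust estimation by stabilizing convex relaxations. *COLT*, 2022.

B. Li, W. Wang, and P. Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. *COLT*, 2025.

S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

K. Nissim, E. Tsfadia, and C. Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.

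U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.
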